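# An Approximation Algorithm for Adaptive Task Allocation, Sequencing and Scheduling in a Human-Robot Team with Independent Random Processing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies missions in which $k$ robots travel in a known metric and perform tasks together with $m\le k$ human operators, and the duration of a task is learned only when it ends. For independent durations with known distributions, we give a polynomial-time policy whose expected mission time is within a factor $O(\alpha(m))$ of the best adaptive policy, where $\alpha$ is the inverse Ackermann function. The factor is constant if the durations are identically distributed. Comparison with the optimum for known durations cannot give this guarantee: the worst-case ratio between the best adaptive policy and that optimum is $\Theta(1+\log^*k-\log^*(k/m))$. In metrics of bounded doubling dimension, such as the Euclidean plane, we obtain a constant ratio for arbitrary unknown durations.

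## I. Introduction

This article considers mission planning for a team of robots and human operators when the time that a human needs for a task is uncertain. The robots leave a depot and travel to targets. The task at a target occupies one robot and one remote operator without interruption. The objective is to finish all the tasks and bring the robots back as early as possible. With known processing times, this is the Task Allocation, Sequencing and Scheduling Problem (TASSP) of Hari, Nayak and Rathinam [1], who obtained an approximation ratio of at most $7/2$.

In inspection and tele-operation, one look may settle a target while the next target needs a long examination. Hari et al. accordingly name uncertain processing times as a direction for future work. We treat these times as independent random variables and call the resulting problem the *stochastic TASSP*. A solution is a policy, which may redirect robots as the mission unfolds.

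Two special cases are well understood. Without processing times, the problem is the min-max multiple Traveling Salesman Problem (TSP), and splitting one tour gives a constant ratio [2]. Without travel, giving the next task to the next free operator has ratio 2 [3]. These methods pull in opposite directions. Fixing the allocation in advance can lose a factor $\Omega(\log m/\log\log m)$ even without travel (see [4]), while reallocating a task may require a long trip.

The closest earlier work has no shared operators. Goko et al. [5] study machines that move in a metric and process jobs of adversarial, unknown length. They obtain the optimal competitive ratio $\Theta(\log k/\log\log k)$, and Kawase et al. [6] treat more general setup costs. This is the best earlier guarantee we know for the stochastic TASSP with $m=k$. Sagnol and Schmidt genannt Waldschmidt [4] consider random jobs that can be moved between machine queues after a fixed delay, and prove a tight doubly logarithmic loss. In their model a job waits in a single queue, whereas here several robots may cover the same targets. The constant ratio for stochastic load balancing in [7] is relative to the best *fixed* allocation. Approximations of optimal adaptive routes are known for problems with one vehicle [8], [9].

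A policy can be compared with the *hindsight optimum*, which knows all processing times, or with the *best adaptive policy*, which does not. The first comparison measures the cost of uncertainty, and the second measures the quality of the algorithm. The contributions of this article are as follows.

1. For independent processing times in any metric, we approximate the best adaptive policy within $O(\alpha(m))$. The ratio is constant if the mean processing times are within a bounded factor of each other.
2. We determine the worst-case cost of independent uncertainty, up to a constant factor, for every $k$ and $m$. It is $\Theta(\log^*m)$ when $k=m$. The first result therefore needs a stronger lower bound than any that holds for known processing times. We derive one from the distances over which replacement robots must travel.
3. In metrics of bounded doubling dimension, we give a policy within a constant factor of the hindsight optimum for every realization of the processing times.

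Several ideas come from elsewhere. Tour splitting is from [2], and our treatment of the operators extends the waiting-time bound of [1]. Tower-like growth in the number of helpers, and lower bounds that follow a surviving set through the rounds, appear in parallel load balancing [10], [11]. Our sums of radii resemble chaining functionals [12]. We also use greedy clustering as in [13] and Ackermann partitions as in [14]. The policy for bounded dimension adapts the tree traversals used for write-all and collective exploration [15], [16].

## II. Problem Statement

Let $T$ be the set of targets and $d$ the depot. The travel times $c(u,w)\ge0$ on $T\cup\{d\}$ are known and symmetric, and they satisfy the triangle inequality. There are $k\ge2$ robots, initially at $d$, and $m$ operators. We assume $1\le m\le k$, since further operators cannot be used. Robots move along edges at speed at most one. They may stop, turn back, or pass a target without starting its task.

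The processing times $p_u\ge0$, $u\in T$, are independent. Each has a finitely supported distribution listed in the input. A task needs one robot at its target and one operator, and cannot be preempted. A robot or an operator handles one task at a time.

A *policy* controls the whole team. It may use the distributions, the past, and private randomness, but it learns $p_u$ only by seeing task $u$ end. Thus, given the past, the unstarted tasks are independent and have their original distributions. Actions at the same instant are carried out one after another.

The *cost* of an execution is the time at which all tasks are complete and all robots are at $d$. Let $Cost^*$ be the infimum of the expected cost over all policies. Let $Cost^{hind}(p)$ be the optimal cost when $p$ is known in advance, and let $Cost^{hind}$ be its expectation. Clearly $Cost^{hind}\le Cost^*$.

Write $\mu_u=\mathbb E p_u$ and $p_{\max}=\max_u p_u$. For $A\subseteq T$, write $p(A)=\sum_{u\in A}p_u$, and similarly for other weights. Let $q$ be the least number of groups into which the tasks can be divided so that, in each group, the largest mean is at most twice the smallest.

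Let $\log^*y$ be the number of applications of $\log_2$ needed to bring $y$ to at most 1, and put
$$\psi=1+\log^*k-\log^*(k/m).$$
Let $F_0(b)=b+1$, and let $F_{r+1}(b)$ be the result of applying $F_r$ to $b$ a total of $b+1$ times. The inverse Ackermann function $\alpha(y)$ is the least $r\ge1$ with $F_r(1)>y$. It satisfies $\alpha(2y)\le\alpha(y)+1$.

## III. Algorithms for the Stochastic TASSP

We begin with a conversion that turns any policy for $k$ operators into one for $m$ operators. Run the given policy on a virtual clock. If it calls for a task to start while all $m$ operators are busy, stop the clock and halt the moving robots until an operator is free. Tasks in progress continue meanwhile. If a task ends before its virtual completion time, its operator is released and its robot waits. Every algorithm below is described for $k$ operators and then converted in this way.

Compute a tour of $T\cup\{d\}$ whose length $\Lambda$ is at most twice the optimum, and let
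$$B=2\max_u c(d,u)+\mathbb E p_{\max}+\frac{\Lambda}{k}+\frac{\mu(T)}{m}.$$
The routes of any solution can be joined into one tour, so $\Lambda/k\le2\,Cost^{hind}(p)$. Each of the other three terms is at most $Cost^{hind}$. The case $B=0$ is trivial, so **we scale time to make $B=1$**. Then
$$Cost^*\ge Cost^{hind}\ge\tfrac15,\qquad c(d,u)\le\tfrac12,\qquad \mathbb Ep_{\max}\le1,\qquad \mu(T)\le m, \tag{1}$$
and $\Lambda+\mu(T)<k$.

Let $z(u)\in[0,k)$ be the length of the tour from $d$ to $u$ plus the means of all targets before $u$. The $k$ *segments* are the sets $\{u:s-1\le z(u)<s\}$, for $s=1,\dots,k$. Every segment $S$ has $\mu(S)\le2$. Targets whose $z$-values lie in an interval of length $\ell$ can be traversed in tour order in time at most $\ell$.

A set of targets is *open* if it contains an unstarted task. We use three operations.

- In a *sortie* on a subset $A$ of a segment, a robot leaves the depot and traverses $A$ in tour order, performing each task that it finds unstarted. It returns after the last target, or as soon as it has completed tasks of total duration at least 4.
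- In a *round*, a list of sorties is handed out to the robots as they become available at the depot. The round ends when all of them are back.
- In the *final sweep*, one robot visits the open segments in turn and performs all remaining tasks.

**Algorithm 1.** Let $y_0=1$, $y_1=\lceil k/m\rceil$ and $y_{r+1}=\min\{k,2^{y_r}\}$ for $r\ge1$. In round $r=0,1,\dots$, send $y_r$ sorties to every open segment. After the first round with $y_r=k$, do the final sweep.

Algorithm 1 pays for a trip from the depot in every round. The second algorithm stations reserve robots near the targets instead, and it needs some further quantities.

Let $x_0$ be a sufficiently large absolute integer constant, and let $x_{j+1}=2^{\lceil x_j^{1/3}\rceil}$. Then
$$x_j^{100}\le x_{j+1}\le2^{x_j},\qquad x_j\ge100^jx_0,\qquad x_{j+2}\ge\exp(x_j^{100}). \tag{2}$$
Assume $k\ge x_1^5$, and let $L$ be the largest $j$ with $x_j^5\le k$. We call $0,\dots,L$ the *levels*. For each target $u$, define the following.

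- Its *risk* is $v_u=\mathbb E\min\{p_u,1\}^2$.
- Its *height* $h(u)$ is the least level $j$ with $x_j\mu_u\ge1$, or $L$ if there is none.
- Its *radius* $\delta_j(u)$, for $1\le j\le L$, is the least $r$ such that the targets within distance $r$ of $u$ have total mean at least $x_j^5$. If there is no such $r$, then $\delta_j(u)=1$.

The radii are at most 1 and nondecreasing in $j$. Put
$$D_i(u)=\sum_{j=i}^{h(u)}\delta_j(u),$$
$$\Gamma=\min\Big\{t\ge0:\ v(\{u:D_i(u)>t\})\le k/x_i^2\ \text{ for all }1\le i\le L\Big\}. \tag{3}$$
Informally, $D_i(u)$ is the time needed to bring successively larger groups of robots to $u$, starting from level $i$.

Let $a'(u)$ be the largest $i\ge1$ with $D_i(u)>\Gamma$, or 0 if there is none. The *class* of $u$ is $a(u)=a'(u)$ if $a'(u)>h(u)/2$, and $a(u)=0$ otherwise. Thus $a(u)\le h(u)$.

**Algorithm 2** has three phases.

*Phase 1: separating the classes.* The nonempty sets $\{u:2^e\le a(u)<2^{e+1}\}$, $e\ge0$, are called *bands*. Number them $1,\dots,q'$ in increasing order, and let $R=\alpha(q')$.

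Build a tree whose root is the interval $[1,F_R(1))$. A node $[b,F_r(b))$ with $r\ge1$ is split into $b+1$ consecutive intervals of the form $[b',F_{r-1}(b'))$. Identify each node with the union of the bands whose numbers it contains, and delete empty nodes. The nodes at depth $R$ are single bands. Give each of them its nonempty classes as children.

For $t=0,\dots,R+1$, run a round with one sortie on every open set $G\cap S$, where $G$ is a node at depth $t$ and $S$ is a segment. Then run one round with $x_a$ sorties on every open set $\{u\in S:a(u)=a\}$, over all $a\ge0$ and all segments $S$.

*Phase 2: local reserves.* A *piece at level $j$* is a nonempty set
$$\{u:\ a(u)=a,\ h(u)\ge j,\ z(u)\in I\},$$
where $a\le j$ and $I$ is a half-open dyadic interval of length $2^{-j}$. The piece is *initial* if $a=j$. Otherwise it lies in a unique piece at level $j-1$, its *parent*. A piece has at most two children.

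For each level $j\ge1$, choose *centers* as follows. If $\mu(T)<x_j^5$, the depot is the only center. Otherwise, scan the targets in nondecreasing order of $\delta_j$. Make $u$ a center if its closed ball of radius $\delta_j(u)$ shares no target with the ball of an earlier center.

Assign each non-initial piece $Q$ at level $j$ to the center nearest to its first target, and let $g(Q)$ be that distance. Divide the pieces of each center into as few *blocks* as possible, each with at most $x_j^5$ pieces. For each block, station $x_j^4$ robots at its center.

When all these robots are in place, restart the clock. An initial piece has *deadline* $\tau(Q)=0$. Any other piece $Q$ at level $j$, with parent $Q'$, has deadline
$$\tau(Q)=\tau(Q')+g(Q)+2\cdot2^{-j}.$$
If $Q$ is open at time $\tau(Q')$, after the robots of $Q'$ have acted, it requests $x_j$ unused robots from its block. If they are available, they go to $Q$ and traverse it in tour order, performing each unstarted task. They start no task after time $\tau(Q)$. After the last deadline, all robots finish their current tasks and return to the depot.

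*Phase 3: completion.* Run a round with a separate sortie for every unstarted task of height less than $L$. Run another with $\lceil k^{1/5}\rceil$ sorties on every open segment. Then do the final sweep.

The policy $Approx$ uses Algorithm 1 if $k\ge m^2$ or $k<x_1^5$, and Algorithm 2 otherwise. Our main result is its guarantee.

**Theorem 1.** *For the stochastic TASSP of Section II, $Approx$ runs in time polynomial in $k$ and the input size, and its expected cost is*
$$O\big(Cost^*+\alpha(\min\{m,q\})\,Cost^{hind}\big).$$
*Its approximation ratio is therefore $O(\alpha(\min\{m,q\}))$. In particular, the ratio is an absolute constant for independent, identically distributed processing times.*

The next two theorems concern the hindsight optimum.

**Theorem 2.** *For the stochastic TASSP, Algorithm 1 has expected cost $O(\psi)\,Cost^{hind}$. Conversely, for every $k$ and $m\le k$, there is an instance with independent, identically distributed processing times in which $Cost^*=\Omega(\psi)\,Cost^{hind}$.*

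**Theorem 3.** *Suppose that, for a given $\Delta\ge1$, every ball of the metric can be covered by $2^\Delta$ balls of half its radius. Then a deterministic polynomial-time policy, which does not use the distributions, has cost $O(\Delta\log(2\Delta))\,Cost^{hind}(p)$ for every vector $p$.*

## IV. Proof of Theorem 1

The algorithms use the distributions only through $\mu_u$, $v_u$ and $\mathbb Ep_{\max}$, and $\Gamma$ is either zero or one of the numbers $D_i(u)$. All their steps therefore take polynomial time. Lemmas 1–6 bound the costs of the two algorithms. Lemmas 7 and 8 show that no policy can avoid a cost of order $\Gamma$.

**Lemma 1.** *The conversion to $m$ operators increases the cost by at most $p(T)/m$, which has expectation at most 1.*

*Proof.* Until it ends, a task has received at least as much real processing as virtual processing. Its virtual status is therefore always known, and the converted policy reproduces the virtual execution. The clock is stopped only while all $m$ operators are working, which lasts at most $p(T)/m$ in total. ∎

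For a segment $S$, let $W_S=\sum_{u\in S}\min\{p_u,1\}$. These variables are independent.

**Lemma 2.** *Let $A$ be a subset of a segment $S$.*

*(a) A round with a random number $N$ of sorties has expected duration at most $8+2\,\mathbb EN/k$.*

*(b) If $A$ is open after $y\ge1$ sorties on it, then $p(A)\ge4$ and $W_S\ge y$.*

*(c) $\Pr[W_S\ge y]\le8\cdot2^{-y}$ and $\Pr[p(A)\ge4]\le2v(A)$.*

*(d) After a round with $y$ sorties on every open segment, the final sweep has expected duration at most $32k\,2^{-y}$.*

*Proof.* (a) A sortie travels for at most 2 time units and lasts at most $6+p_{\max}$. All robots are busy until the last sortie starts, which happens by time $(2N+p(T))/k$. Now use (1).

(b) Each sortie must have turned back after completing tasks of total duration at least 4. These tasks contribute at least 1 to $W_S$, and different sorties complete different tasks.

(c) Since $2^t\le1+t$ on $[0,1]$, we have $\mathbb E2^{W_S}\le e^{\mu(S)}<8$. Markov's inequality gives the first bound. If $p(A)\ge4$, then either some $p_u$ with $u\in A$ exceeds 1, or $\sum_{u\in A}\min\{p_u,1\}$ exceeds its mean by at least 2. The first event has probability at most $v(A)$. The second has probability at most $v(A)/4$ by Chebyshev's inequality.

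(d) By (b) and (c), at most $8k\,2^{-y}$ segments remain open in expectation. Given the past, each needs travel time at most 2 and expected processing time at most 2. ∎

**Lemma 3.** *The expected cost of Algorithm 1 is $O(\psi)$.*

*Proof.* Round 0 has at most $k$ sorties. By Lemma 2(b) and Markov's inequality, it leaves at most $\mu(T)/4\le m$ open segments in expectation. Round 1 therefore has at most $2k$ sorties in expectation. For $r\ge1$, round $r+1$ has at most $8k\,2^{-y_r}y_{r+1}\le8k$ sorties in expectation.

So each round has expected duration $O(1)$, and so does the final sweep. Until $y_r$ reaches $k$, the value $\log^*y_r$ increases by one in each round after round 1. Hence there are $O(\psi)$ rounds. Lemma 1 adds at most 1. ∎

We turn to Algorithm 2. The classes have two properties:
$$v(\{u:a(u)\ge i\})\le k/x_i^2\quad(1\le i\le L),\qquad D_{a(u)+1}(u)\le2\Gamma. \tag{4}$$
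The first follows from (3), since $a(u)\ge i$ implies $D_i(u)>\Gamma$. For the second, note that $D_{a'(u)+1}(u)\le\Gamma$. If $a(u)\ne a'(u)$, then $a'(u)\le h(u)/2$. As the radii are nondecreasing, the first $a'(u)$ of them then sum to at most $D_{a'(u)+1}(u)$.

**Lemma 4.** *Phase 1 has expected duration $O(\alpha(\min\{q,L\}))$.*

*Proof.* Means within a factor of two give at most two different heights. For a fixed height $h$, the nonzero classes lie in $(h/2,h]$ and meet at most two bands. Thus $q'\le\min\{4q,L\}$, which bounds the number of rounds. By Lemma 2(a), it remains to show that each round has $O(k)$ sorties in expectation.

Let $a_G\ge1$ be the least class in a node $G$. Every class in band number $b$ is at least $2^{b-1}\ge b$, and a band with classes in $[2^e,2^{e+1})$ has at most $2^e$ classes. Hence $G$ has at most $a_G+1$ children.

By Lemma 2(b), Lemma 2(c) and (4), the expected number of sets $G\cap S$ that are open after the round of $G$ is at most
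$$2v(G)\le2k/x_{a_G}^2.$$
Nodes at the same depth have different values of $a_G$. The first round has at most $k$ sorties, and each later round of the tree has at most $\sum_{a\ge1}2k(a+1)/x_a^2\le k$ in expectation. The last round has at most $x_0k+\sum_{a\ge1}2k/x_a=O(k)$ in expectation. ∎

**Lemma 5.** *Phase 2 uses at most $k$ robots and lasts at most $4\Gamma+5+p_{\max}$.*

*Proof.* At level $j$, either the depot is the only center, or the centers have disjoint balls, each of total mean at least $x_j^5$. In both cases there are at most $k/x_j^5$ centers. There are at most $j2^jk$ non-initial pieces, and hence at most $(j2^j+1)k/x_j^5$ blocks. The number of robots is at most
$$k\sum_{j\ge1}\frac{j2^j+1}{x_j}\le k.$$

Every target $u$ is within $2\delta_j(u)$ of a center at level $j$. This is clear if that center is the depot. Otherwise, the ball of $u$ meets the ball of a center whose radius is no larger. So $g(Q)\le2\delta_j(u)+2^{-j}$ for every $u\in Q$.

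Let $Q$ be a piece at level $j$ and let $u\in Q$. Then $u$ lies in every ancestor of $Q$, and $j\le h(u)$. By (4),
$$\tau(Q)\le\sum_{l=a(u)+1}^{j}\big(2\delta_l(u)+3\cdot2^{-l}\big)\le4\Gamma+3.$$
Stationing the robots, finishing the last tasks and returning take at most $2+p_{\max}$. ∎

Pieces compete for reserves, so their failures are dependent. We use the following bound of Gavinsky, Lovett, Saks and Srinivasan [17, Theorem 1.1]. Suppose $N$ indicator variables are functions of independent random variables, each of which influences at most $r$ of the indicators. Then their sum $Y$ satisfies
$$\Pr[Y\ge\mathbb EY+\varepsilon N]\le\exp(-2\varepsilon^2N/r). \tag{5}$$

**Lemma 6.** *A piece at level $j$ is open at its deadline with probability at most $1/(2x_{j+1}^2)$. Consequently, Phase 3 has expected duration $O(1)$.*

*Proof.* Define *bad* pieces by induction on the level. A piece $Q\subseteq S$ at level $j$ is bad if

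(i) $W_S\ge x_j2^{-j}$, or

(ii) $Q$ is not initial, and more than $x_j^3$ pieces of its block have bad parents.

The pieces and blocks are fixed before the mission, so badness is a function of the variables $W_S$.

We first show, by induction, that a piece $Q$ that is open at its deadline is bad. There are three cases.

- $Q$ is initial. Then the last round of Phase 1 gives $W_S\ge x_j$, by Lemma 2(b).
- $Q$ received its robots. None of them reached the unstarted task, although the travel needed was at most $g(Q)+2^{-j}$. So each spent at least $2^{-j}$ on tasks of $Q$, and (i) holds.
- The request of $Q$ was refused. Then more than $x_j^3$ pieces of the block made requests. Their parents were open at their own deadlines and hence bad, so (ii) holds.

Next, let $e_j$ be the largest number of pieces at level $j$ whose badness is influenced by a single $W_S$. A segment contains at most $(j+1)2^j$ such pieces. A piece at level $j-1$ affects at most two blocks at level $j$. Thus
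$$e_0\le1,\qquad e_j\le(j+1)2^j+2e_{j-1}x_j^5,$$
and (2) gives $e_j\le x_j^6$.

We now prove by induction that a piece at level $j$ is bad with probability at most $1/(2x_{j+1}^2)$. By Lemma 2(c), event (i) has probability at most
$$8\cdot2^{-x_j2^{-j}}\le\frac1{4x_{j+1}^2}.$$
For (ii), take for each piece of the block the indicator that its parent is bad, and add zero indicators until there are $N=x_j^5$. Each indicator has mean at most $1/(2x_j^2)$, and each $W_S$ influences at most $2x_{j-1}^6$ of them. By (5) with $\varepsilon=1/(2x_j^2)$, event (ii) has probability at most
$$\exp\Big(-\frac{x_j}{4x_{j-1}^6}\Big)\le e^{-\sqrt{x_j}}\le\frac1{4x_{j+1}^2}.$$
This proves the first statement.

Every target $u$ lies in a piece at level $h(u)$. If $h(u)<L$, then $u$ is unstarted after Phase 2 with probability at most $1/x_{h(u)}\le\mu_u$. The first round of Phase 3 therefore has at most $\mu(T)\le k$ sorties in expectation.

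After that round, every open segment contains an open piece at level $L$. The expected number of such pieces is at most
$$\frac{(L+1)2^Lk}{2x_{L+1}^2}\le\frac{k}{x_{L+1}}<k^{4/5}.$$
So the second round has at most $2k$ sorties in expectation. Parts (a) and (d) of Lemma 2 complete the proof. ∎

By Lemmas 1, 4, 5 and 6, the expected cost of Algorithm 2 is
$$O\big(\Gamma+\alpha(\min\{q,L\})\big). \tag{6}$$

It remains to bound $\Gamma$ in terms of $Cost^*$. Suppose $\Gamma>0$. By the minimality in (3), there is a level $i\ge1$ such that
$$U=\{u:D_i(u)\ge\Gamma\}$$
has $v(U)>k/x_i^2$. Let $\theta=1/(2x_i^2)$. Call a task *long* if $p_u\ge\theta$, and let $\lambda_u$ be the probability of this event. We have $v_u\le\theta\mu_u+\lambda_u$ and $\mu(T)\le k$. Together with Markov's inequality, this gives
$$\lambda(U)\ge\theta k,\qquad\lambda_u\le\mu_u/\theta. \tag{7}$$

Fix any policy. By conditioning on its private randomness, we may assume that it is deterministic. The next lemma shows that some tasks survive until distant robots have had time to arrive, wherever the policy has placed its robots.

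**Lemma 7.** *Let $i<j\le L-2$ and $2^{-j}\le r\le1$. Condition on the execution up to time $t$. Let $A$ be a set of unstarted tasks with $\lambda(A)\ge k/x_j$, such that $h(u)\ge j+2$ and $\delta_j(u)\ge r$ for all $u\in A$. Then, with probability at least $1-x_{j+2}/k$, the tasks of $A$ that are not started by time $t+r/3$ have $\lambda$-weight at least $k/x_{j+2}$.*

*Proof.* Write $x=x_j$, so that $1/\theta\le x$. For $u\in A$, the condition on the height gives $\mu_u<1/x_{j+1}$. Hence $\lambda_u\le x^{-99}$ by (2) and (7).

*Finding regions with few robots.* Cut $[0,k)$ into $kx$ intervals of length $1/x$. Through $z$, these divide $A$ into *cells* of diameter at most $1/x\le r/10$. Discard the cells of $\lambda$-weight less than $x^{-3}$. The remaining weight is at least $k/(2x)$.

Repeatedly select a remaining cell, and remove it together with all cells at distance at most $2r/3$ from it. Let $u$ be a target of the selected cell. Every removed target is at distance less than $r\le\delta_j(u)$ from $u$. The removed targets therefore have total mean less than $x^5$, and $\lambda$-weight less than $x^6$. So at least $k/(2x^7)$ cells are selected, and they are more than $2r/3$ apart.

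At time $t$, each robot is within $r/3$ of at most one selected cell. Call a selected cell *exposed* if at most $4x^7$ robots are within $r/3$ of it. At least $k/(4x^7)$ cells are exposed. During $[t,t+r/3]$, one robot starts at most $1+r/(3\theta)\le x$ long tasks. Hence at most $4x^8$ long tasks of an exposed cell are started in this period.

*Removing the dependence on the policy.* Give each exposed cell an independent Poisson process of rate one on $[0,\infty)$. When the policy starts a task $u$ of the cell, use up the next half-open interval of length $-\ln(1-\lambda_u)$. Declare $u$ long exactly when this interval contains a point, and draw $p_u$ from the corresponding conditional distribution. The unused part of the process is independent of everything generated so far, so the execution has the correct distribution. The length used by $u$ lies between $\lambda_u$ and $x^{-13}$.

Divide $[0,x^{-4})$ into $x^9$ windows of length $x^{-13}$. Call the cell *jammed* if every window contains a point. These events are independent for different cells, and each has probability at least
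$$(x^{-13}/2)^{x^9}\ge e^{-x^{10}}.$$

Suppose the tasks started in a jammed cell during the period have $\lambda$-weight at least $x^{-4}$. Their intervals then cover all the windows, and each interval meets at most two windows. So at least $x^9/2>4x^8$ of these tasks are long, which is impossible. Every jammed cell therefore keeps unstarted weight at least $x^{-3}-x^{-4}\ge x^{-4}$.

The number of jammed cells is binomial with mean $M\ge ke^{-x^{10}}/(4x^7)$. By Chebyshev's inequality and (2), it is less than $M/2$ with probability at most $4/M\le x_{j+2}/k$. Otherwise, the unstarted weight is at least $M/(2x^4)\ge k/x_{j+2}$. ∎

**Lemma 8.** $Cost^*\ge(\Gamma-7)/18$.

*Proof.* We may assume $\Gamma>7$. Let $J$ consist of the levels $i+1,i+4,i+7,\dots$ that are at most $L-2$. For $j\in J$, let $r_j(u)$ be $\delta_j(u)$ rounded down to a multiple of $2^{-j}$ if $h(u)\ge j+2$, and let $r_j(u)=0$ otherwise.

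Go through $J$ in increasing order, maintaining a time $t$ and a set $A\subseteq U$ of unstarted tasks. Before level $j$, we require $\lambda(A)\ge k/x_{j-1}^3$. By (7), this holds at the start with $t=0$ and $A=U$.

The function $r_j$ takes at most $2^j+1$ values. By (2), some value $r$ is shared by a subset of $A$ of $\lambda$-weight at least $k/x_j$. Replace $A$ by this subset. If $r>0$, apply Lemma 7, advance $t$ by $r/3$, and keep the tasks that are still unstarted. Unless the event of Lemma 7 fails, we now have $\lambda(A)\ge k/x_{j+2}$. This meets the requirement for level $j+3$.

Every choice depends only on the past. The total probability of failure is therefore at most $\sum_{j\in J}x_{j+2}/k\le2x_L/k\le1/2$. If there is no failure, some $u\in U$ is not started before time $\frac13\sum_{j\in J}r_j(u)$.

For every level $l$ with $i\le l\le h(u)-4$, there is a $j\in J$ with $l\le j\le l+2$, and $\delta_l(u)\le\delta_j(u)$. Each $j$ serves at most three levels $l$. The top four radii sum to at most 4, and rounding loses at most 1 in total. Hence
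$$\sum_{j\in J}r_j(u)\ge\frac{D_i(u)-4}{3}-1\ge\frac{\Gamma-7}{3}.$$
With probability at least $1/2$, the cost is therefore at least $(\Gamma-7)/9$. ∎

We can now prove Theorem 1. If $k\ge m^2$ or $k<x_1^5$, then $\psi=O(1)$, and Lemma 3 and (1) give expected cost $O(Cost^{hind})$. Otherwise, $L\le k^{1/5}<m$. Lemma 8 and (1) give $\Gamma\le53\,Cost^*$, and the theorem follows from (6) and (1). ∎

The proof also identifies the optimal value. When $q$ is bounded and $k\ge x_1^5$, it shows that $Cost^*=\Theta(B(1+\Gamma))$ in the original units.

## V. Proof of Theorem 2

The upper bound follows from Lemma 3 and (1). For the lower bound, take $m$ sites at distance $1/2$ from the depot and distance 1 from each other. Place $k$ targets at each site. Each processing time is 1 with probability $1/k$ and 0 otherwise.

In hindsight, $m$ robots can perform all tasks of length zero and return within one time unit. They can then make one round trip for each remaining task. Thus
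$$Cost^{hind}\le\mathbb E\big[1+2\lceil p(T)/m\rceil\big]\le5.$$
If $k<x_1^5$, then $\psi=O(1)$ and the bound $Cost^*\ge Cost^{hind}$ suffices. Assume $k\ge x_1^5$.

Here $2\le B\le5$. After scaling, every target has $h(u)=L$ and $\delta_j(u)\ge1/5$ for all $j$, and $v(T)\ge m/25$. Let $i\ge1$ be the least index with $x_i^2>25k/m$. Then $v(T)>k/x_i^2$, so (3) gives
$$\Gamma\ge\tfrac15\max\{0,L-i+1\}.$$

We have $k<x_{L+1}^5$ and $x_{i-1}\le\max\{x_0,5\sqrt{k/m}\}$. Also, $\log^*x_{j+1}\le\log^*x_j+1$ by (2). It follows that $\max\{0,L-i+1\}\ge\psi-O(1)$. Lemma 8 now gives $Cost^*\ge\psi/90-O(1)$ in the scaled units, in which $Cost^{hind}\le5/2$. Together with $Cost^*\ge Cost^{hind}$, this proves the theorem. ∎

## VI. Conclusions

This article considered task allocation, sequencing and scheduling for a human-robot team with independent random processing times. In general metrics, the worst-case cost of this uncertainty grows as an iterated logarithm. The best adaptive policy can nevertheless be approximated within an inverse Ackermann factor, and within a constant factor when the mean processing times are comparable.

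We have not removed the inverse Ackermann factor for arbitrary independent distributions. The constants in Algorithm 2 are very large, so Theorem 1 is an asymptotic result; Algorithm 1 does not involve these constants. Smaller constants and uncertain travel times are natural subjects for further work.

## Appendix: Proof of Theorem 3

No scaling is used here. Let $\rho=2\max_uc(d,u)$. If $\rho=0$, list scheduling suffices, so assume $\rho>0$. Choose an integer $b=O(\Delta\log(2\Delta))$ with $b\ge4\eta$, where $\eta=1+\Delta\ln(16b)$. Put $\ell_t=\rho b^{-t}$.

**The tree.** Place each target on $[0,\Lambda]$ according to its distance from $d$ along the tour. An *arc at depth $t$* is an interval $[s\ell_t,(s+1)\ell_t)$, with $s$ an integer, that contains a target. Disjoint arcs have total length at most $\Lambda+\rho$.

A node at depth $t$ consists of the targets of some arcs at depth $t$, and has diameter at most $4\ell_t$. The root is $T$. To form the children of a node, split its arcs into arcs at depth $t+1$. Among the first targets of these arcs, choose a maximal set whose members are more than $\ell_{t+1}$ apart. Attach each arc to a chosen target within $\ell_{t+1}$ of its own first target. The resulting groups are the children. They have diameter at most $4\ell_{t+1}$, and by the covering assumption there are at most $(16b)^\Delta$ of them.

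**The policy.** Each robot has a pointer into the tree, and all pointers enter the root at the start. A node is *live* if it has an unclaimed task. It is *shared* once two robots have entered it. Free robots act one at a time, and each applies the following rules until it claims a task or is sent home.

- If its node is not live, the pointer moves to the parent. At the root, the robot returns to the depot.
- If its node is live and shared, the pointer enters the live child that the fewest robots have entered.
- If its node is live and not shared, the robot claims the first unclaimed task of the node in tour order. It travels there directly and performs the task.

Moving a pointer takes no mission time. Each claim adds at most one node to the part of the tree entered so far, so the policy runs in polynomial time.

**Counting entries.** Let $n(N)$ be the number of robots that ever enter node $N$. A pointer leaves the subtree of $N$ only when $N$ is no longer live, so it enters $N$ from above at most once.

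List the children of $N$ as $N_1,N_2,\dots$, in reverse order of the times at which they cease to be live. When the last robot entered $N_i$, the children $N_1,\dots,N_i$ were all live, and each had at least $n(N_i)-1$ pointers in its subtree. Thus $i\,(n(N_i)-1)\le n(N)$, and every shared child has $n(N_i)\le2n(N)/i$.

The shared children of $N$ therefore receive at most $2\eta\,n(N)\le b\,n(N)/2$ entries. So the sum of $n(N)\ell_t$ over the shared nodes at depth $t$ is at most $k\rho2^{-t}$.

No pointer descends from a node that is never shared. The nodes with $n(N)=1$ are therefore disjoint, and choosing one arc from each gives disjoint arcs. Hence
$$E:=\sum_Nn(N)\,\ell_{\mathrm{depth}(N)}\le2k\rho+\Lambda+\rho.$$

**Travel.** Suppose a robot's pointer moves between two consecutive claims. The highest node that it visits, say at depth $t$, contains both targets, and the pointer then enters a child of that node. Charge the travel time, at most $4\ell_t=4b\ell_{t+1}$, to this entry. These charges total at most $4bE$.

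Now consider the claims made in one node at depth $t$ while it is not shared. They are made by one robot, in tour order. If they involve $g$ arcs, the travel between them is at most $\ell_t+5(g-1)\ell_t$, and the first $g-1$ arcs are left with no unclaimed task. Descendants of the node are entered only later, so no claim at a descendant falls inside these $g-1$ arcs. Such arcs are therefore disjoint over all nodes, and this travel totals at most $E+5(\Lambda+\rho)$.

Including the trips from and to the depot, the total travel time is $X=O(b)(k\rho+\Lambda)$. With $k$ operators, no robot is idle before the last claim. That claim is thus made by time $(X+p(T))/k$, and the mission ends at most $2\rho+p_{\max}$ later. The conversion to $m$ operators adds at most $p(T)/m$. Each of $\rho$, $\Lambda/(2k)$, $p_{\max}$ and $p(T)/m$ is at most $Cost^{hind}(p)$, so the cost is $O(b)\,Cost^{hind}(p)$. ∎
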